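\documentclass[12pt]{article}

\usepackage{amssymb, amsmath, amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yloc}{\mathcal{Y}_{\rm loc}}
\newcommand{\yex}{y_{\rm exact}}
\newcommand{\xtrue}{x_{\rm true}}
\newcommand{\xs}{x^\star}
\newcommand{\post}{\mu_{\rm post}}
\newcommand{\rK}{\rho_{\rm K}}
\newcommand{\rP}{\rho_{\rm P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of the Ky Fan rate of posterior convergence in generalised linear inverse problems}
\author{Claude}
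\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Ill-posed problems and their Bayesian solution}

When a matrix $A$ has a null space, even exact knowledge of $Ax$ does not determine $x$. A Bayesian solution leaves the choice among the candidates to the prior. If the data $y$ have noise level $\tau$ and the prior has scale $\gamma$, the posterior density is proportional to $e^{-h_y(x)/\tau}$, where
\begin{equation}\label{eq:h}
h_y(x)=\tilde f_y(Ax)+\nu g(x),\qquad \nu=\tau/\gamma^2 .
\end{equation}
Here $\tilde f_y$ measures the misfit to the data and $g$ is a penalty. Neither has to be quadratic: in emission tomography, for instance, the data are Poisson counts and the prior may be a non-Gaussian Markov random field \citep{Green}.

Such a posterior contracts on two scales, $\sqrt\tau$ in the directions seen by $A$ and $\gamma$ in its null space. A bound on the rate of convergence has to keep the two apart, since otherwise the error in the data is multiplied by $1/\nu$. A bound that does so is the main theorem of \citet[Theorem~3]{B}. We give a short proof of that theorem.

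\subsection{Earlier work on convergence of the posterior}

The Prokhorov and Ky Fan metrics were used to quantify uncertainty in inverse problems by \citet{EHK} and by \citet{HP07,HP09}. The latter authors treated Gaussian errors and Gaussian priors. They bounded the Prokhorov distance for fixed data and then lifted the bound to the Ky Fan metric, and we keep this order of argument.

Non-Gaussian likelihoods and priors were studied by \citet{BG} and \citet{B}. The proof in the second paper encloses the posterior density, near its limit, between two Gaussian functions. It bounds the normalising constant from below, derives a Gaussian Ky Fan bound from cumulant estimates, and controls how the centres, traces and determinants of the two Gaussians vary with the data. We know of no other proof of the theorem. Later non-asymptotic work on the Laplace approximation \citep{HK,Spok,KS} also compares the posterior with a Gaussian law, with the more ambitious aim of bounding the distance between them.

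Concentration can also be obtained without such a comparison. \citet{Mou} bound posterior moments through the Langevin diffusion. Their bound in the strongly concave case divides the noise in the gradient by the smallest curvature, which in an ill-posed problem is of order $\nu$. \citet{HJLY} estimate tails of stationary measures of diffusions by integrating over the region between two level sets. Lemma~\ref{lem:tail} below is an adaptation to concentric balls of their proof of Theorem~A(b), and we prove it in full. Integration by parts along a vector field is applied to posteriors by \citet{Rosa}, for semiparametric Bernstein--von Mises theorems. Our contribution is the choice of vector fields for which the level set argument gives the whole Ky Fan bound, with its constants.

\subsection{Main results}

{\bf Summary.} Let $\xs$ be the limit point of the posterior, $H_\nu$ the Hessian of $h_y$ at $\xs$ for exact data, and $\rho$ the Ky Fan distance between the observed and the exact data. Under the assumptions of \citet{B} we prove that, for small $\tau$,
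$$
\rK(\post,\delta_{\xs})\le\max\Big\{\rho,\ \Delta_0,\ c_1\rho+c_2\nu+\sqrt{-4R_\tau\log(4R_\tau)}\Big\},
$$
where $R_\tau=\tau\tr(H_\nu^{-1})$ (Theorem~\ref{th:main}). The constants $c_1,c_2$ are those of the original theorem, and $\Delta_0$ bounds the posterior odds of lying outside a small ball around $\xs$. The correction factors on the bias and variance terms of the original bound are not needed. The original statement specifies $\Delta_0$ up to a factor $1+o(1)$; Section~\ref{sec:tail} explains why its exact form has to be chosen with care.

{\bf Method.} Put $z=x-\xs$. We apply the divergence theorem once, on a spherical shell, to the posterior density multiplied by the vector field $H_\nu^{-1}z$. The divergence of this field is $\tr(H_\nu^{-1})$, which gives the variance term. Its product with $\nabla h_y$ is nearly $\|z\|^2+z^TH_\nu^{-1}\nabla h_y(\xs)$, which gives the two bias terms. Its flux through the outer sphere has a favourable sign and can be dropped. What remains is a first order differential inequality for the posterior tail. It is homogeneous in the density, so no normalising constant, determinant or Gaussian integral has to be estimated. The complete argument is in Appendix~\ref{app:main}.

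{\bf Growing dimension.} The argument gives an explicit bound at each fixed $\tau$ (Theorem~\ref{th:explicit}). Adding one term to the vector field gives an explicit bound in terms of the original smoothness constants (Theorem~\ref{th:grow}). Both apply to models whose dimension grows.

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:metrics} the two metrics and the tail lemma. Section~\ref{sec:rates} contains the assumptions and the main theorem. Growing dimension is treated in Section~\ref{sec:grow}, and Section~\ref{sec:disc} is a brief discussion. The proofs are in the appendix.

\section{The model}\label{sec:model}

\subsection{Likelihood}

The observation $Y\in\Y\subseteq\R^n$ has density
$$
p(y\mid x)=C_{y,\tau}\exp\{-\tilde f_y(Ax)/\tau\},\qquad x\in\X\subseteq\R^p,
$$
with respect to Lebesgue or counting measure, where $A\in\R^{n\times p}$ may have any rank. The data are generated at $x=\xtrue$, and $Y\to\yex$ in probability as $\tau\to0$. The function $\tilde f_{\yex}$ attains its minimum over $A\X$ at $A\xtrue$. A link function between $A\xtrue$ and $\yex$, if present, is absorbed in $\tilde f_y$. No moments of $Y$ are required.

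\subsection{Prior and posterior}

The prior, which may be improper, has density proportional to $e^{-g(x)/\gamma^2}$ on $\X$. The posterior $\mu_y$ given $Y=y$ then has density proportional to $e^{-h_y/\tau}$, with $h_y$ as in \eqref{eq:h}. We write $\post=\mu_Y$ for the corresponding random measure. Its limit will be the point mass $\delta_{\xs}$ at
$$
\xs=\arg\min\{g(x):\ x\in\X,\ Ax=A\xtrue\}.
$$

\section{Distances and a tail bound}\label{sec:metrics}

Vectors carry the Euclidean norm and matrices the spectral norm. The closed ball with centre $x$ and radius $r$ is $B(x,r)$. We use the following metrics for weak convergence and for convergence in probability \citep{Dudley}.

\begin{definition}
For probability measures $\mu_1,\mu_2$, the Prokhorov distance $\rP(\mu_1,\mu_2)$ is the infimum of those $\varepsilon>0$ for which $\mu_1(S)\le\mu_2(S^\varepsilon)+\varepsilon$ for every Borel set $S$. Here $S^\varepsilon$ is the open $\varepsilon$-neighbourhood of $S$.
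\end{definition}

\begin{definition}
For random elements $\xi_1,\xi_2$ of a space with metric $d$, the Ky Fan distance $\rK(\xi_1,\xi_2)$ is the infimum of those $\varepsilon>0$ for which $\PP(d(\xi_1,\xi_2)>\varepsilon)<\varepsilon$. For random measures we take $d=\rP$.
\end{definition}

Set
$$
\rho=\rK(Y,\yex),\qquad \Yloc=\{y\in\Y:\ \|y-\yex\|\le\rho\}.
$$
Letting $\varepsilon\downarrow\rho$ in the definition shows that $\PP(Y\notin\Yloc)\le\rho$.

The next lemma is the only tail estimate in the proof.

\begin{lemma}\label{lem:tail}
Let $Z$ have density proportional to $e^{-h/\tau}$ on $B(0,\delta)\subset\R^p$, where $h$ is $C^1$. Let $\beta\ge0$ and $t>0$, and suppose that a $C^1$ vector field $v$ satisfies, for $\beta\le\|z\|\le\delta$,
\begin{gather}
0\le\tau z^Tv(z)\le t\|z\|^2,\label{eq:flux}\\
v(z)^T\nabla h(z)-\tau\dv v(z)\ge\|z\|^2-\beta\|z\|-t.\label{eq:drift}
\end{gather}
Then $\PP(\|Z\|>\beta+\sqrt t+s)\le e^{-s^2/(2t)}$ for all $s\ge0$.
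\end{lemma}

\section{The rate of convergence in the Ky Fan metric}\label{sec:rates}

\subsection{Assumptions}\label{sec:assume}

We work under the assumptions of \citet[Section~4.1 and Theorem~3]{B}.

{\bf Posterior and limit point.} The posterior is proper, and $\xs$ is unique and interior to $\X$. The gradient $\nabla\tilde f_{\yex}(A\xs)$ vanishes, and the matrices
$$
V=\nabla^2\tilde f_{\yex}(A\xs),\qquad H_\nu=A^TVA+\nu\nabla^2g(\xs)
$$
are positive definite.

For $H_\nu$ the original wording is ``of full rank''. However, the original theorem defines $\Delta_0$ through Lemma~3 of the same paper, which takes $\nabla^2g(\xs)$ to be nondegenerate on $\ker A$. As $\xs$ minimises $g$ along $\ker A$, this form is then positive definite on $\ker A$, and so $H_\nu$ is positive definite for small $\nu$.

{\bf Smoothness in $x$.} The ball $B(\xs,\delta)$ lies in $\X$. There are positive definite matrices $C_f,C_g$ such that, for $x\in B(\xs,\delta)$ and $y\in\Yloc$, the second derivatives below are continuous in $x$ and satisfy, for all vectors $u$,
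\begin{equation}\label{eq:smooth}
\begin{aligned}
|u^T[\nabla^2\tilde f_y(Ax)-\nabla^2\tilde f_y(A\xs)]u|&\le\delta\|A\|\,u^TC_fu,\\
|u^T[\nabla^2g(x)-\nabla^2g(\xs)]u|&\le\delta\,u^TC_gu.
\end{aligned}
\end{equation}

{\bf Dependence on the data.} There are positive definite matrices $M_1,M_2$ such that, for $y\in\Yloc$, $W\in\R^{p\times n}$ and $u\in\R^n$,
\begin{align}
\|W\nabla\tilde f_y(A\xs)\|&\le\|WM_1(y-\yex)\|,\label{eq:data1}\\
|u^T[\nabla^2\tilde f_y(A\xs)-V]u|&\le\rho\,u^TM_2u.\label{eq:data2}
\end{align}
The original form of \eqref{eq:data2} has $M_2^{1/2}\diag(|y_j-y_{{\rm exact},j}|)M_2^{1/2}$ in place of $\rho M_2$, and implies ours.

{\bf The small noise limit.} These conditions are needed for Theorem~\ref{th:main}, but not for the explicit bounds. As $\tau\to0$ the model is fixed, the matrices $C_f,C_g,M_1,M_2$ stay bounded, and
\begin{equation}\label{eq:delta}
\delta\to0,\quad \rho+\nu=o(\delta),\quad \frac{\delta(\rho+\nu)^2}{\tau}\to0,\quad
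\gamma=o(\delta)\ \text{ if }\rank A<p.
\end{equation}

The posterior outside the ball enters the bounds through
\begin{equation}\label{eq:D0}
\Delta_0=\sup_{y\in\Yloc}\Delta_0(y),\qquad
\Delta_0(y)=\frac{\mu_y(\X\setminus B(\xs,\delta))}{\mu_y(B(\xs,\delta))}.
\end{equation}
The remaining original conditions, $\Delta_0\to0$ and $\delta/\sqrt\tau\to\infty$, are not used in our proofs.

\subsection{Rates of convergence}

The bias and the spread of the posterior are described by
\begin{gather*}
c_1=\|H_\nu^{-1}A^TM_1\|,\qquad c_2=\|H_\nu^{-1}\nabla g(\xs)\|,\qquad b=c_1\rho+c_2\nu,\\
R_\tau=\tau\tr(H_\nu^{-1}),\qquad L_\tau=-\log(4R_\tau).
\end{gather*}
We first translate Lemma~\ref{lem:tail} into the Ky Fan metric.

\begin{proposition}\label{prop:kyfan}
Let $\beta\ge0$, $t\ge R_\tau$ and $L_\tau\ge1$. Suppose that for each $y\in\Yloc$ some $C^1$ vector field satisfies \eqref{eq:flux} and \eqref{eq:drift} for $\beta\le\|z\|\le\delta$, with $h(z)=h_y(\xs+z)$. Then
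$$
\rK(\post,\delta_{\xs})\le\max\Big\{\rho,\ \Delta_0,\ \beta+\sqrt t\,\big(1+\sqrt{2L_\tau}\big)\Big\}.
$$
\end{proposition}

A multiple of the field $H_\nu^{-1}z$ gives the following bound, in which
$$
\kappa=\sup\big\{\|H_\nu^{-1}\nabla^2h_y(x)-I\|:\ x\in B(\xs,\delta),\ y\in\Yloc\big\}.
$$

\begin{theorem}\label{th:explicit}
If $\kappa<1$ and $L_\tau\ge1$, then
\begin{equation}\label{eq:explicit}
\rK(\post,\delta_{\xs})\le\max\bigg\{\rho,\ \Delta_0,\ \frac{b}{1-\kappa}+\sqrt{\frac{R_\tau}{1-\kappa}}\,\big(1+\sqrt{2L_\tau}\big)\bigg\}.
\end{equation}
\end{theorem}

In the small noise limit $\kappa=O(\delta)$, whatever the rank of $A$, and we obtain the main theorem.

\begin{theorem}\label{th:main}
Under the assumptions of Section~\ref{sec:assume}, $c_1$ and $c_2$ are bounded, $R_\tau\to0$, and there is $\tau_0>0$ such that for all $\tau\in(0,\tau_0]$
\begin{equation}\label{eq:main}
\rK(\post,\delta_{\xs})\le\max\Big\{\rho,\ \Delta_0,\ c_1\rho+c_2\nu+\sqrt{4R_\tau L_\tau}\Big\}.
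\end{equation}
\end{theorem}

For comparison, the bound of \citet[Theorem~3]{B} is
\begin{equation}\label{eq:orig}
\max\Big\{2\rho,\ \frac{\Delta_0}{1+\Delta_0},\ \bar c_1\rho+\bar c_2\nu+\sqrt{4R_\tau L_\tau}\,(1+\Delta_{\star,K})\Big\}.
\end{equation}
There $\Delta_{\star,K}\ge0$ is a remainder of size $o(1)$, $\bar c_k=c_k/(1-\tilde\lambda)$, and
$$
\tilde\lambda=\delta\|H_\nu^{-1}D\|+\rho\|H_\nu^{-1}A^TM_2A\|,\qquad D=\|A\|A^TC_fA+\nu C_g .
$$
Our proof also shows that $\tilde\lambda=O(\delta)$. Hence the first and third entries of \eqref{eq:main} are no larger than those of \eqref{eq:orig}, and the remainder can be taken to be zero.

\subsection{The tail term}\label{sec:tail}

It remains to compare the middle entries. In the original statement $\Delta_0$ is specified by an asymptotic formula for $\Delta_0(Y)$ containing a factor $1+o_P(1)$. The original proof ends with a bound whose middle entry is an upper bound for $\Delta_0(y)$ on $\Yloc$, and \eqref{eq:D0} is the least such bound. Since $\Delta_0\to0$ there, the middle entries of \eqref{eq:main} and \eqref{eq:orig} agree up to the unspecified factor. This factor cannot be discarded: with $\Delta_0$ defined exactly by \eqref{eq:D0}, the expression \eqref{eq:orig} need not be an upper bound.

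\begin{example}
Take $\X=\R\times(-1,1)$, $A=(1,0)$, $Y\sim\mathcal N(x_1,\tau)$, $\xtrue=0$ and $g(x)=x_2^2(1-x_2^2)^{4/3}$. Let $\tau=\gamma^4$ and $\delta=\gamma^{1/4}$. Then $\xs=0$, $H_\nu=\diag(1,2\gamma^2)$ and $\rho=O(\gamma^2\sqrt{\log(1/\gamma)})$, and the assumptions hold.

The integral of $e^{-g/\gamma^2}$ in $x_2$ is of order $\gamma$ near $0$ and of order $\gamma^{3/2}$ near $\pm1$. So $d=\mu_y(|x_2|>\delta/4)$, which does not depend on $y$, is of order $\gamma^{1/2}$. For small $\gamma$ we have $d<\delta/4$, and hence $\rK(\post,\delta_{\xs})\ge d$. A point outside $B(0,\delta)$ has $|x_2|>\delta/2$ or $|x_1|>\delta/2$, so
$$
\frac{\Delta_0}{1+\Delta_0}\le d-\frac\delta4\,e^{-\delta^2/(4\gamma^2)}+2e^{-\delta^2/(32\gamma^4)}<d .
$$
The other two entries of \eqref{eq:orig} are $O(\gamma\sqrt{\log(1/\gamma)})=o(d)$.
\end{example}

\section{Problems with growing dimension}\label{sec:grow}

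Theorem~\ref{th:explicit} holds at each fixed $\tau$, so $n$, $p$ and $A$ may vary with $\tau$. Suppose that $A$, $\nabla^2\tilde f_y$ and $\nabla^2g$ are diagonal, as in a spectral cutoff model with independent coordinates. Then \eqref{eq:smooth} and \eqref{eq:data2} give $\kappa\le\tilde\lambda$, and \eqref{eq:explicit} holds with $\tilde\lambda$ in place of $\kappa$ whenever $\tilde\lambda<1$.

For matrices that do not commute, $\kappa$ can exceed $\tilde\lambda$. To recover the original constants in that case too, we add a multiple of $z+H_\nu^{-1}\nabla h_y(\xs)$ to the vector field. Write $\bar b=\bar c_1\rho+\bar c_2\nu$ and $E=\delta D+\rho A^TM_2A$.

\begin{theorem}\label{th:grow}
If $\tilde\lambda<1$ and $L_\tau\ge3$, then
$$
\rK(\post,\delta_{\xs})\le\max\Big\{\rho,\ \Delta_0,\ \bar c_1\rho+\bar c_2\nu+K\sqrt{4R_\tau L_\tau}\Big\},
$$
where $K=(1+p\tilde\lambda+\theta)^{1/2}/(1-\tilde\lambda)$ and $\theta=\|E\|\,\bar b^2/(2\tau)$.
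\end{theorem}

The explicit formula for the remainder in \citet{B} shows that
\begin{equation}\label{eq:origrem}
1+\Delta_{\star,K}\ge\exp\big(\delta\|D\|\,\bar b^2/\tau\big)\bigg(\frac{1+\tilde\lambda}{1-\tilde\lambda}\bigg)^{p/2}.
\end{equation}
Suppose that $\rho\|A^TM_2A\|\le\delta\|D\|$, which is a quantitative form of the assumption $\rho=o(\delta)$. Then $\theta\le\delta\|D\|\bar b^2/\tau$. Since $1+p\tilde\lambda+\theta\le(1+\tilde\lambda)^pe^{\theta}$, the factor $K$ is at most the right side of \eqref{eq:origrem} for $p\ge2$. For $p=1$ the model is diagonal, and Theorem~\ref{th:explicit} gives the factor $(1-\tilde\lambda)^{-1/2}$, which is again no larger.

\section{Discussion}\label{sec:disc}

The proof uses one property of the posterior: near $\xs$, the Newton step $H_\nu^{-1}\nabla h_y(x)$ is close to $x-\xs$. Ill-posedness matters only when this property is checked, and there it is enough that $H_\nu^{-1}A^T$ and $\nu H_\nu^{-1}$ stay bounded.

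The condition $\delta(\rho+\nu)^2/\tau\to0$ serves only to replace $b/(1-\kappa)$ by $b$. Without it, \eqref{eq:main} holds with the bias multiplied by $1+O(\delta)$. This is useful in the ill-posed case, because the choice $\nu=[\tau\log(1/\tau)]^{1/3}$ that balances bias and spread violates the condition when $\nu=o(\delta)$.

As in the original theorem, $\Delta_0$ has to be estimated from global properties of the particular model. We have not treated limit points on the boundary of $\X$, which are the subject of separate results in \citet{B}.

\newpage
\appendix

\section{Appendix: proofs}

We write $H=H_\nu$. For $y\in\Yloc$ and $\|z\|\le\delta$, put $h(z)=h_y(\xs+z)$ and
$$
m=-H^{-1}\nabla h(0),\qquad Q=Q(z)=\int_0^1[\nabla^2h(sz)-H]\,ds .
$$
The fundamental theorem of calculus, and \eqref{eq:data1} with $W=H^{-1}A^T$, give
\begin{equation}\label{eq:grad}
\nabla h(z)=H(z-m)+Qz,\qquad \|m\|\le b .
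\end{equation}

\subsection{Proofs for Sections \ref{sec:metrics} and \ref{sec:rates}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $\pi$ be the density of $Z$, let $F(r)=\PP(\|Z\|>r)$, and put $r_0=\beta+\sqrt t$. For $r_0\le r<\delta$, integrate the identity
$$
(v^T\nabla h-\tau\dv v)\,\pi=-\tau\dv(\pi v)
$$
over the shell $r<\|z\|<\delta$. By \eqref{eq:drift}, the divergence theorem and \eqref{eq:flux},
\begin{align*}
(r^2-\beta r-t)F(r)
&\le\int_{\|z\|=r}\frac{\tau z^Tv}{r}\,\pi\,dS-\int_{\|z\|=\delta}\frac{\tau z^Tv}{\delta}\,\pi\,dS\\
&\le t\,r\int_{\|z\|=r}\pi\,dS=-t\,r\,F'(r).
\end{align*}
Since $t\le r\sqrt t$, it follows that $tF'(r)\le-(r-r_0)F(r)$. So $e^{(r-r_0)^2/(2t)}F(r)$ is nonincreasing on $[r_0,\delta)$, and it is at most $1$ at $r_0$. For $r\ge\delta$ we have $F(r)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kyfan}]
Let $\varepsilon=\max\{\Delta_0,\ \beta+\sqrt t(1+\sqrt{2L_\tau})\}$, which we may assume finite, and let $y\in\Yloc$. Denote by $q$ the $\mu_y$-probability that $\|x-\xs\|>\varepsilon$, conditional on $x\in B(\xs,\delta)$. Lemma~\ref{lem:tail} with $s=\sqrt{2tL_\tau}$ gives $q\le4R_\tau\le4t\le\varepsilon^2$. As $q\le1$ and $\Delta_0(y)\le\varepsilon$,
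$$
\mu_y(\|x-\xs\|>\varepsilon)\le\frac{\Delta_0(y)+q}{\Delta_0(y)+1}\le\frac{\varepsilon+q}{\varepsilon+1}\le\varepsilon .
$$
Thus every Borel set either meets $B(\xs,\varepsilon)$ or has $\mu_y$-measure at most $\varepsilon$, so $\rP(\mu_y,\delta_{\xs})\le\varepsilon$. For any $\varepsilon'>\max\{\rho,\varepsilon\}$ we conclude that
\[
\PP\big(\rP(\post,\delta_{\xs})>\varepsilon'\big)\le\PP(Y\notin\Yloc)\le\rho<\varepsilon'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:explicit}]
Take
$$
v(z)=\frac{H^{-1}z}{1-\kappa},\qquad \beta=\frac b{1-\kappa},\qquad t=\frac{R_\tau}{1-\kappa}.
$$
Condition \eqref{eq:flux} holds because $0\le z^TH^{-1}z\le\tr(H^{-1})\|z\|^2$. Also $\tau\dv v=t$, and by \eqref{eq:grad} and $\|H^{-1}Q\|\le\kappa$,
$$
v^T\nabla h=\frac{\|z\|^2-z^Tm+z^TH^{-1}Qz}{1-\kappa}\ge\|z\|^2-\beta\|z\| .
$$
So \eqref{eq:drift} holds and Proposition~\ref{prop:kyfan} applies.
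\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\nu_0>0$ with $H_{\nu_0}$ positive definite. For $\nu\le\nu_0$ the matrix $H-(\nu/\nu_0)H_{\nu_0}=(1-\nu/\nu_0)A^TVA$ is positive semidefinite, so $\nu H^{-1}$ is bounded. Hence $H^{-1}A^TVA=I-\nu H^{-1}\nabla^2g(\xs)$ is bounded. The fixed matrices $A^TVA$ and $A^T$ have the same range, so $H^{-1}A^T$ is bounded too. This range contains $\nabla g(\xs)$, because the interior point $\xs$ minimises $g$ along $\ker A$. Therefore $c_1$ and $c_2$ are bounded, and $\tilde\lambda=O(\delta)$. Moreover $R_\tau=O(\tau/\nu)=O(\gamma^2)$, and $R_\tau=O(\tau)$ if $\rank A=p$. By \eqref{eq:delta}, $R_\tau\to0$ in both cases.

Next,
$$
H^{-1}\nabla^2h_y(x)-I=H^{-1}A^T[\nabla^2\tilde f_y(Ax)-V]A+\nu H^{-1}[\nabla^2g(x)-\nabla^2g(\xs)].
$$
By \eqref{eq:smooth} and \eqref{eq:data2}, the symmetric matrices in square brackets have norm $O(\delta+\rho)$, uniformly in $x\in B(\xs,\delta)$ and $y\in\Yloc$. So $\kappa=O(\delta)$, and Theorem~\ref{th:explicit} applies for small $\tau$. By \eqref{eq:delta} and $\tau\le\|H\|R_\tau$,
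$$
\frac b{1-\kappa}-b=O\big(\delta(\rho+\nu)\big)=o(\sqrt\tau)=o\big(\sqrt{R_\tau}\big).
$$
As $L_\tau\to\infty$, the last entry of \eqref{eq:explicit} equals $b+(1+o(1))\sqrt{2R_\tau L_\tau}$. This is at most $b+\sqrt{4R_\tau L_\tau}$ for small $\tau$.
\end{proof}

\subsection{Proof for Section \ref{sec:grow}}

\begin{proof}[Proof of Theorem~\ref{th:grow}]
Write $\lambda=\tilde\lambda$, $\sigma^2=\|H^{-1}\|\le R_\tau/\tau$ and $\|u\|_E^2=u^TEu$. By \eqref{eq:smooth} and \eqref{eq:data2}, $\|E^{-1/2}QE^{-1/2}\|\le1$. The matrix $H^{-1/2}EH^{-1/2}$ has the same eigenvalues as $H^{-1}E$, whose norm is at most $\lambda$. Thus, for all $u,u'$,
\begin{equation}\label{eq:forms}
|u^TQu'|\le\|u\|_E\|u'\|_E,\qquad \|u\|_E^2\le\lambda\,u^THu .
\end{equation}
Put $w=z-m$ and $c=\lambda\sigma^2/(1-\lambda)$, and take
$$
v(z)=\frac{H^{-1}z+cw}{1-\lambda},\qquad \beta=\bar b,\qquad t=K^2R_\tau .
$$
For $\|z\|\ge\bar b\ge\|m\|$ we have $0\le z^Tw\le2\|z\|^2$. This gives \eqref{eq:flux}, since $\tau(\sigma^2+2c)/(1-\lambda)\le R_\tau(1+\lambda)/(1-\lambda)^2\le t$.

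By \eqref{eq:grad}, $(1-\lambda)v^T\nabla h$ is the sum of the three left sides below. With $s=\sigma\|w\|_E$ and $a=\sigma\|m\|_E$ we have $\sigma\|z\|_E\le s+a$, and \eqref{eq:forms} gives
\begin{align*}
z^Tw&\ge\|z\|^2-b\|z\|,\\
(H^{-1}z)^TQz&\ge-\sqrt\lambda\,\|z\|(s+a)\ge-\lambda\|z\|^2-\frac{s^2+a^2}2,\\
c\,(w^THw+w^TQz)&\ge\frac{s^2-\lambda s(s+a)}{1-\lambda}\ge\frac{s^2}2-\frac{\lambda^2a^2}{2(1-\lambda)^2}.
\end{align*}
In the sum the terms in $s^2$ cancel. The terms in $a^2$ total at least
$$
-\frac{a^2}{2(1-\lambda)^2}\ge-\frac{\sigma^2\|E\|\,\bar b^2}{2}\ge-R_\tau\theta .
$$
Also $\tau\dv v=(R_\tau+\tau pc)/(1-\lambda)\le R_\tau(1+p\lambda)/(1-\lambda)^2$. Hence
$$
v^T\nabla h-\tau\dv v\ge\|z\|^2-\bar b\|z\|-\frac{R_\tau(1+p\lambda+\theta)}{(1-\lambda)^2},
$$
which is \eqref{eq:drift}. The result follows from Proposition~\ref{prop:kyfan}, because $1+\sqrt{2L_\tau}\le2\sqrt{L_\tau}$ for $L_\tau\ge3$.
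\end{proof}

\end{document}
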